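\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title[Late jobs of a late batch]{On the number of late jobs of a late batch in an $M^{[X]}/M/1$ Processor Sharing queue}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this paper, we ask how many jobs of a batch are unfinished when the sojourn time $\Omega$ of this batch in a stationary $M^{[X]}/M/1$ Processor Sharing queue exceeds a large value $x$. The load $\rho\in(0,1)$ is fixed. For geometric batches with mean $m$, we obtain the exact asymptotics of $\P(\Omega>x)$, however $m$ varies with $x$. With the mean work of a batch as time unit, a transition occurs when $\alpha=2\pi^2\sqrt\rho\,x/(\log m)^3$ equals $1$. Asymptotically, one job is late for $\alpha\geq1$, and the number of late jobs has the Sibuya law with index $\alpha$ for $0<\alpha<1$. When $\log m$ is of order $\sqrt x$, the theta distribution links the tail of $\Omega$ to that of the residual busy period. For a fixed Weibull batch size law with shape $\beta\in(0,1)$, we show that batch and job sojourn times have tails of the same order if and only if $\beta\geq1-\rho$. The number of late jobs tends to one if $\beta>1-\rho$ or $\beta<(1-\rho)/(2-\rho)$, and grows as a power of $x$ strictly between these two values.
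\end{abstract}

\maketitle

\section{Introduction}

In this paper, we study a server whose unit capacity is divided equally among the jobs present (Processor Sharing, or PS). Batches arrive at the points of a Poisson process with rate $\lambda$. Job sizes are independent and exponential with rate $\mu$, and the batch size $B$ satisfies
\[
\P(B>j)=q^{j^\beta},\qquad j=0,1,\dots,
\]
with $q\in(0,1)$ and $\beta\in(0,1]$. This law is geometric for $\beta=1$ and discrete Weibull for $\beta<1$. We set $m=\E(B)$. The load $\rho=\lambda m/\mu\in(0,1)$ is fixed throughout, and the queue is stationary.

A tagged batch arrives at time $0$. Let $\Omega$ be the departure time of its last job, $T\geq\Omega$ the end of the current busy period, and $\omega$ the sojourn time of an arbitrary job. For single arrivals, the tail of $\omega$ follows from Flatto's result on random order of service \cite{BBMN,Flatto}. For geometric batches, it was found in \cite{GQS}. Guillemin, Simonian, Nasri and Quintuna Rodriguez computed the Laplace transform of $\Omega$ \cite{GSNQ20}, and concluded from it in \cite{GSNQ} that $\P(\Omega>x)$ and $\P(\omega>x)$ have the same order for fixed $q$. An earlier approximation \cite{ITC} gives $\P(\Omega>x)$ the larger order of $\P(T>x)$.

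Let us recall these two reference tails. Take $\beta=1$ and $\mu=m$, so that a batch brings one unit of work on average, and set
\[
a=\sqrt\rho,\qquad \gamma=(1-a)^2,\qquad \kappa=\frac{2(1-\rho)}{\gamma^2},\qquad \ell=(2\pi^2ax)^{1/3}.
\]
By \cite{GQS,ITC}, as $x\to\infty$,
\begin{equation}\label{baseline}
\P(\omega>x)\sim\kappa\pi^2\sqrt{\frac{2\pi}3}\,e^{\frac{1+a}{1-a}}\,\frac{e^{-\gamma x-3\ell/2}}{\ell^{5/2}},
\qquad
\P(T>x)\sim\frac{\kappa\,e^{-\gamma x}}{4\sqrt\pi\,(ax)^{3/2}}.
\end{equation}

Our question is the following: \emph{when a batch is late, how many of its jobs are late?} Let $K_x$ be the number of jobs of the tagged batch present at time $x$. Since $\{\Omega>x\}=\{K_x\geq1\}$ and $\P(\omega>x)=\E(K_x)/m$,
\begin{equation}\label{ratio}
\E(K_x\mid\Omega>x)=\frac{m\,\P(\omega>x)}{\P(\Omega>x)}.
\end{equation}
The conclusion of \cite{GSNQ} thus says that a late batch has a bounded mean number of late jobs. We determine where this ceases to hold as batches get large, either through their mean or through their tail, and what replaces it.

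For geometric batches, Theorem~\ref{thmgeo} gives the exact asymptotics of $\P(\Omega>x)$ when $m$ is an arbitrary function of $x$. The equivalence $\P(\Omega>x)\sim m\P(\omega>x)$ breaks down in a Gaussian window around $\log m=\ell$, and beyond this point the number of late jobs has a Sibuya law. The order $\P(T>x)$ is reached when $\log m$ is of order $\sqrt x$. The orders of magnitude in \cite{GSNQ} and \cite{ITC} are therefore the two ends of one family.

For Weibull batches with fixed parameters, Theorem~\ref{thmwei} shows that the tails of $\Omega$ and $\omega$ have the same order exactly when $\beta\geq1-\rho$. For a given batch law, the property fails at \emph{low} load. There is a second threshold at $\beta=(1-\rho)/(2-\rho)$. Above it, a batch is late because it is itself very large. Below it, a late batch has ordinary size, and once again only one of its jobs is late.

The closest two-parameter results that we know are those of Zhen and Knessl \cite{ZK}, for a single job of given size in the $M/M/1$-PS queue. Pollaczek polynomials were applied to that queue by Guillemin and Boyer \cite{GB}; we need a family of them with a complex parameter. Busy periods with Weibull input are treated in \cite{BDK,DS}, where the critical shape is $1/2$ at every load. The exponent $1/(1-\rho)$ for the survival of a customer in a long queue appears in \cite{BFLN}, for random order of service with heavy-tailed service times.

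The paper is organized as follows. In Section~\ref{prelim}, we reduce the geometric case to one random variable and compute its Mellin transform. This transform is inverted in Section~\ref{geo}. Section~\ref{wei} deals with Weibull batches and Section~\ref{conclusion} concludes. Three longer proofs are given in the appendices.

\section{Preliminary results}\label{prelim}

In this section and the next, $\beta=1$ and $\mu=m=1/(1-q)$, so that $\lambda=\rho$. The work of a batch is exponential with unit mean, and the workload $W_t$ is that of an $M/M/1$ queue. Write $W_0=V+S$, where $V$ is the work found by the tagged batch and $S$ is its own work. Define
\[
R_x=S\exp\Big(-\int_0^x\frac{dt}{W_t}\Big)\ \text{ for }x<T,\qquad R_x=0\ \text{ for }x\geq T,
\]
and
\[
J(c)=\E(1-e^{-cR_x}),\qquad M_k=\E(R_x^k;\,R_x>0).
\]
These functions depend on $x$ and $\rho$, but not on $m$. Note that $M_0=\P(T>x)$.

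\begin{lemma}\label{lemrep}
For $z\in[0,1]$,
\begin{equation}\label{rep}
\E(1-z^{K_x})=q^{-1}J\big((1-z)(m-1)\big).
\end{equation}
In particular, $\P(\Omega>x)=q^{-1}J(m-1)$ and $\P(\omega>x)=M_1$.
\end{lemma}

\begin{proof}
We attach moving marks to the jobs, in the spirit of the level constructions of \cite{KR}. Condition on the arrival times, the batch sizes and the initial number of jobs. Represent $j$ jobs by $j$ labelled marks in an interval $[0,Z]$. Call this state \emph{regular} if $Z$ has the Gamma law with shape $j+1$ and rate $m$ and, given $Z$, the marks are independent and uniform. Equivalently, the marks and $Z$ are the first $j+1$ points of a Poisson process with rate $m$, with the labels in uniformly random order.

Start from a regular state. Between arrivals, move the marks and the end point $Z$ to the left at unit speed, and let a job depart when its mark reaches $0$. When $b$ jobs arrive, add to $Z$ an independent Gamma$(b,m)$ variable, dilate the old marks in the same ratio as $Z$, and add $b$ independent uniform marks. By the Poisson description, departures occur at rate $m$, the departing job is uniformly chosen, and the state stays regular given the past departures. By the first description, an arrival preserves regularity. Hence, until the system empties, the departures have the same law as in the PS queue.

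The distance from a mark to $Z_t$ is constant between arrivals, and its ratio to $Z_t$ is unchanged at arrivals. The logarithm of this ratio thus grows at rate $1/Z_t$. The ratio starts from a uniform variable independent of $(Z_t)$, and the job departs when it reaches $1$. Given $B$ and $(Z_t)$, the variable $K_x$ is therefore binomial with parameters $B$ and $\exp(-\int_0^xdt/Z_t)$, the latter being $0$ once $Z$ has reached $0$.

Now remove the conditioning. Until it reaches $0$, the process $Z$ evolves as $W$. It starts from $V+S'$, where $S'$ is Gamma$(B+1,m)$ given $B$, and $(B,S')$ is independent of $V$. The density of $(B,S')$ is
\[
\frac{q^{b-1}}m\,\frac{m^{b+1}s^be^{-ms}}{b!}=\frac{e^{-s}}q\cdot e^{-(m-1)s}\frac{((m-1)s)^b}{b!},\qquad b\geq1.
\]
Adding the term $b=0$ does not change $\E(1-z^{K_x})$. Thinning the Poisson law then gives \eqref{rep}. The last two formulas follow by taking $z=0$ and $z\to1$.
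\end{proof}

To compute $M_k$ for $\Re(k)\geq0$, define polynomials by $P_0=1$, $P_1(\xi)=2\xi$ and
\begin{equation}\label{rec}
P_{n+1}(\xi)=2\xi P_n(\xi)-\frac n{n+k}P_{n-1}(\xi),\qquad n\geq1.
\end{equation}
With $c_n=\binom{n+k}n$ and $\tau=\frac k2\cot\phi$, set
\begin{align}
F_k(\xi)&=\Big(\sum_{n\geq0}a^nP_n(\xi)\Big)\Big(\sum_{n\geq0}c_na^nP_n(\xi)\Big),\nonumber\\
w_k(\phi)&=\frac1\pi(2\sin\phi)^{k+1}e^{(2\phi-\pi)\tau}\,\Gamma\Big(1+\frac k2+i\tau\Big)\Gamma\Big(1+\frac k2-i\tau\Big),\nonumber\\
A(k)&=(1-a)^{1-k}k^ke^{\frac k{1-a}}\;{}_1F_1\Big(1;k;\frac{ka}{1-a}\Big),\qquad A(0)=1,\label{defA}
\end{align}
where ${}_1F_1$ is Kummer's function and powers take their principal values. The function $A$ is continuous on $\Re(k)\geq0$ and positive on $[0,\infty)$. The next lemma is proved in Appendix~\ref{appA}.

\begin{lemma}\label{lemspec}
The series in $F_k(\xi)$ converge uniformly for bounded $k$ with $\Re(k)\geq0$ and $\xi$ in a complex neighborhood of $[-1,1]$, and $\gamma^2(ek)^kF_k(1)=A(k)$. For $k=0$ and for $\Re(k)>0$,
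\begin{equation}\label{spec}
M_k=(1-\rho)e^{-\gamma x}\int_0^\pi e^{-2ax(1-\cos\phi)}F_k(\cos\phi)\,w_k(\phi)\sin\phi\,d\phi.
\end{equation}
\end{lemma}

\section{Mellin transform inversion for geometric batches}\label{geo}

\subsection{Main result}

Let $\Phi$ be the standard normal distribution function, and let
\[
\Theta(y)=\frac{4\pi^{5/2}}{y^3}\sum_{j\geq1}j^2e^{-\pi^2j^2/y^2},\qquad y>0.
\]
This is the distribution function of the theta law, known from the heights of random trees and of the Brownian excursion \cite{BPY,RS}.

\begin{theorem}\label{thmgeo}
Fix $\rho\in(0,1)$. Let the batches be geometric with mean $m>1$, an arbitrary function of $x$, and let $\mu=m$. Set $L=\log m$ and $\alpha=(\ell/L)^3$. As $x\to\infty$, the estimates \eqref{baseline} hold, and so do the following.
\begin{itemize}
\item[(a)] In all cases,
\[
\frac{\P(\Omega>x)}{m\,\P(\omega>x)}=\Phi\bigg(\frac{\ell-L}{\sqrt{\ell/3}}\bigg)+o(1).
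\]
\item[(b)] If $(L-\ell)/\sqrt\ell\to+\infty$, then, with $A$ defined by \eqref{defA},
\[
\frac{\P(\Omega>x)}{\P(T>x)}\sim\Gamma(1-\alpha)\,A(\alpha)\,\Theta\Big(\frac L{\sqrt{ax}}\Big).
\]
\item[(c)] In all cases, for each $z\in[0,1)$,
\[
\E(z^{K_x}\mid\Omega>x)=1-(1-z)^{\min(\alpha,1)}+o(1).
\]
\end{itemize}
\end{theorem}

Part (a) is an asymptotic equivalence when $(L-\ell)/\sqrt\ell$ is bounded above, so (a) and (b) leave no regime uncovered. By (c), a late batch has a single late job with probability tending to one if $\liminf\alpha\geq1$. If $\alpha$ has a limit in $(0,1)$, the number of late jobs converges to the Sibuya law \cite{Sibuya},
\[
\P(K_x=j\mid\Omega>x)=\frac{\alpha\,\Gamma(j-\alpha)}{\Gamma(1-\alpha)\,j!}+o(1),\qquad j\geq1,
\]
which has infinite mean. If $\alpha\to0$, this number tends to infinity in probability.

For fixed $q$, part (a) gives $\P(\Omega>x)\sim\P(\omega>x)/(1-q)$. This confirms the order found in \cite[Theorem~2]{GSNQ} but corrects the constant. The term $\eta_q^{(2)}$ of that theorem accounts for our constant by itself. The other two terms have a positive sum, which is impossible because the ratio \eqref{ratio} is at least $1$.

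\subsection{Asymptotic behavior of the Mellin transform}

The following estimate, proved in Appendix~\ref{appB}, is the main step. Its uniformity near the origin and near the imaginary axis is what allows an arbitrary $m$.

\begin{lemma}\label{lemsaddle}
Let $k$ range over a bounded subset of $\{\Re(k)>0\}$ and set $N=\ell k^{2/3}$. Uniformly in $k$, as $|N|\to\infty$,
\begin{equation}\label{saddle}
M_k=\kappa\pi^2\sqrt{\frac{2\pi}3}\,\big(A(k)+o(1)\big)\,k^3N^{-5/2}e^{-\gamma x-3N/2}.
\end{equation}
\end{lemma}

Let $Y=-\log R_x$. For $\alpha>0$, let $\P_\alpha$ be the probability with density $R_x^\alpha/M_\alpha$ with respect to $\P$.

\begin{lemma}\label{lemlocal}
Let $\alpha\in(0,1]$ vary with $x$ so that $N=\ell\alpha^{2/3}\to\infty$, and set $\sigma=\alpha^{-1}\sqrt{N/3}$. Under $\P_\alpha$, the variable $(Y-N/\alpha)/\sigma$ is asymptotically standard normal. Moreover, for each $\delta>0$ and uniformly in $u\in\mathbb R$,
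\begin{equation}\label{local}
\sigma\,\P_\alpha\big(Y-N/\alpha\in[u,u+\delta)\big)=\delta\,\Phi'(u/\sigma)+o(1).
\end{equation}
\end{lemma}

\begin{proof}
Let $\chi(s)=\E_\alpha(e^{-is(Y-N/\alpha)/\sigma})$ and $\eta=s\sqrt{3/N}$. We have $\chi(s)=e^{iN\eta}M_{\alpha(1+i\eta)}/M_\alpha$. Fix $t_0>0$. By Lemma~\ref{lemsaddle}, uniformly for $|s|\leq t_0\sigma$,
\[
\chi(s)=\frac{A(\alpha+is/\sigma)+o(1)}{A(\alpha)}\,(1+i\eta)^{4/3}\exp\Big(iN\eta-\frac{3N}2\big((1+i\eta)^{2/3}-1\big)\Big).
\]
For fixed $s$, this tends to $e^{-s^2/2}$, which proves the first claim.

The even function $\Re(1+i\eta)^{2/3}-1$ has derivative $\frac23|1+i\eta|^{-1/3}\sin(\frac13\arctan\eta)$. It is therefore at least $c\min(\eta^2,|\eta|^{2/3})$ for some $c>0$. Hence
\[
|\chi(s)|\leq C(1+|s|)^{4/3}e^{-c\min(s^2,|s|^{2/3})},\qquad|s|\leq t_0\sigma,
\]
and $\int_{|s|\leq t_0\sigma}|\chi(s)-e^{-s^2/2}|\,ds\to0$ by dominated convergence.

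We conclude by Stone's method \cite{Stone}. If $\psi$ is continuous and integrable with compactly supported Fourier transform, Fourier inversion gives
\[
\sigma\,\E_\alpha\big(\psi(Y-N/\alpha-u)\big)=\Phi'(u/\sigma)\int\psi+o(1)
\]
uniformly in $u$. The indicator of $[0,\delta)$ lies between two such functions whose integrals are arbitrarily close to $\delta$, and \eqref{local} follows.
\end{proof}

The next lemma covers bounded values of $N$.

\begin{lemma}\label{lemtheta}
As $x\to\infty$, the second estimate in \eqref{baseline} holds, and the law of $Y/\sqrt{ax}$ given $T>x$ converges to the theta law.
\end{lemma}

\begin{proof}
In \eqref{spec}, take $k=b/\sqrt{ax}$ with $b\geq0$ fixed, and $\phi=u/\sqrt{ax}$. Since $|\Gamma(1+i\tau)|^2=\pi\tau/\sinh(\pi\tau)$,
\[
\sqrt{ax}\;w_k(\phi)\to\frac{2b}{e^{\pi b/u}-1},
\]
where the limit means $2u/\pi$ for $b=0$. Also $F_k(\cos\phi)\to\gamma^{-2}$. For $0\leq k\leq1$ we have $w_k(\phi)\leq\frac4\pi\sin\phi$, because $(2\phi-\pi)\tau\leq0$ and $|\Gamma(1+\frac k2+i\tau)|\leq1$. Dominated convergence gives the estimate for $M_0$ and, for $b>0$,
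\[
\frac{M_k}{M_0}\to4\sqrt\pi\,b\sum_{j\geq1}\int_0^\infty ue^{-u^2-j\pi b/u}\,du=b\int_0^\infty e^{-by}\Theta(y)\,dy,
\]
where we set $y=j\pi/u$ in the $j$th term. The left-hand side is the conditional two-sided Laplace transform of $Y/\sqrt{ax}$. The continuity theorem, applied after tilting by $e^{-y}$, gives vague convergence to the theta law. As the limit is a probability, the convergence is weak.
\end{proof}

\subsection{Proof of Theorem~\ref{thmgeo}}

The estimates \eqref{baseline} follow from Lemma~\ref{lemsaddle} with $k=1$ and from Lemma~\ref{lemtheta}. Define $f_\alpha(u)=e^{\alpha u}(1-\exp(-e^{-u}))$. For $c>0$ and $\alpha\in(0,1]$,
\begin{equation}\label{tilt}
J(c)=c^\alpha M_\alpha\,\E_\alpha\big(f_\alpha(Y-\log c)\big).
\end{equation}

\emph{Part (a).} The function $f_1$ increases from $0$ to $1$. Lemma~\ref{lemlocal} with $\alpha=1$ thus gives, uniformly in $c>0$,
\begin{equation}\label{Jgauss}
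\frac{J(c)}{cM_1}=\Phi\bigg(\frac{\ell-\log c}{\sqrt{\ell/3}}\bigg)+o(1).
\end{equation}
By Lemma~\ref{lemrep}, the ratio in (a) is the left-hand side at $c=m-1$. Replacing $\log(m-1)$ by $L$ changes the right-hand side by $o(1)$. Indeed, the shift is bounded for $m\geq2$, and both values tend to $1$ for $m<2$.

\emph{Part (b).} By monotonicity and concavity, $qJ(m)\leq J(m-1)\leq J(m)$. Since $q\to1$, it suffices to prove that
\begin{equation}\label{Jtheta}
J(e^L)\sim\Gamma(1-\alpha)A(\alpha)\,\Theta(L/\sqrt{ax})\,M_0.
\end{equation}
Set $N=\ell\alpha^{2/3}=\alpha L=2\pi^2ax/L^2$. Passing to subsequences, we may assume that $N$ has a limit in $[0,\infty]$.

If this limit is finite, then $\alpha\to0$ and $L/\sqrt{ax}\to y\in(0,\infty]$. By Lemma~\ref{lemtheta},
\[
J(e^L)/M_0=\E\big(1-\exp(-e^{L-Y})\mid T>x\big)\to\Theta(y)>0,
\]
which is \eqref{Jtheta}.

If $N\to\infty$, we use Lemma~\ref{lemlocal}. The derivative of $\log f_\alpha$ lies in $[-1,1]$. Cut the line into intervals of length $\delta$, apply \eqref{local}, and let $\delta\to0$ after $x\to\infty$. This gives
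\[
\sigma\,\E_\alpha\big(f_\alpha(Y-L)\big)=\int f_\alpha(u)\Phi'(u/\sigma)\,du+o\Big(\int f_\alpha\Big),\qquad\int f_\alpha=\frac{\Gamma(1-\alpha)}\alpha.
\]
Up to absolute constant factors, $f_\alpha(u)$ is $\min(e^{\alpha u},e^{-(1-\alpha)u})$. We have $\alpha\sigma\to\infty$. We also have $(1-\alpha)\sigma\geq(1-\ell/L)\sqrt{\ell/3}\to\infty$, by the hypothesis of (b). Hence $\Phi'(u/\sigma)$ may be replaced by $1/\sqrt{2\pi}$ in the integral. Equations \eqref{tilt} and \eqref{saddle} now yield
\[
J(e^L)\sim\frac{e^NM_\alpha\,\Gamma(1-\alpha)}{\sqrt{2\pi N/3}}\sim\kappa\pi^2\,\Gamma(1-\alpha)A(\alpha)\,L^{-3}e^{-\gamma x-\pi^2ax/L^2}.
\]
This is \eqref{Jtheta}, because $L/\sqrt{ax}\to0$ and the first term of the series $\Theta$ dominates.

\emph{Part (c).} By Lemma~\ref{lemrep},
\[
\E(1-z^{K_x}\mid\Omega>x)=\frac{J((1-z)(m-1))}{J(m-1)}.
\]
We again pass to subsequences. If $(L-\ell)/\sqrt\ell$ is bounded above, then $\min(\alpha,1)\to1$, and the ratio tends to $1-z$ by \eqref{Jgauss}. If $(L-\ell)/\sqrt\ell\to+\infty$, we use \eqref{Jtheta}. A bounded shift $s$ of $L$ changes $\alpha$ by $O(1/L)=o(1-\alpha)$, so it multiplies $\Gamma(1-\alpha)A(\alpha)$ by $1+o(1)$. It multiplies $\Theta(L/\sqrt{ax})$ by $e^{\alpha s}+o(1)$: this follows from the first term of the series if $N\to\infty$, and from continuity if $N$ is bounded. Taking $s=\log(1-z)$ completes the proof. \qed

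\section{Weibull batches}\label{wei}

\subsection{Main result}

We now fix $q,\beta\in(0,1)$ and take $\mu=1$. Write $g(y)=y^\beta\log(1/q)$, so that $\P(B>j)=e^{-g(j)}$, and set
\[
\nu=\frac1{1-\rho},\qquad n=\frac x\nu,\qquad h=g'(n),\qquad\Lambda=\frac n{(nh)^\nu},\qquad\Pi=\frac h{\lambda\nu}\,\P(T>x).
\]
Here $n$ is the number of jobs by which a long queue shrinks in time $x$. The quantity $\Lambda$ is a constant multiple of $x^{1-\beta\nu}$. Let $\xi$ be an exponential variable with unit mean, and let $B$ denote the size of the tagged batch.

\begin{theorem}\label{thmwei}
For fixed $q,\beta,\rho\in(0,1)$, as $x\to\infty$,
\begin{align}
m\,\P(\omega>x)&\sim\Gamma(1+\nu)\,\Lambda\,\Pi,\label{weijob}\\
\P(\Omega>x)&\sim\Big(\E\big(1-e^{-\Lambda\xi^\nu}\big)+\rho\nu\,\Gamma(1+\nu)\frac\Lambda{nh}\Big)\Pi.\label{weibatch}
\end{align}
Here $\log\Pi\sim-g(n)$, and $\Pi\sim e^{-g(n)}$ if $\beta<1/2$. In particular, the two tails have the same order if and only if $\beta\geq1-\rho$. With $\beta_*=(1-\rho)/(2-\rho)$, the following limits hold in distribution given $\Omega>x$.
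\begin{itemize}
\item[(a)] If $\beta>1-\rho$, then $B/n\to1$ and $K_x\to1$.
\item[(b)] If $\beta=1-\rho$, then $\Lambda$ is constant, $B/n\to1$, and $K_x$ converges to a mixed Poisson variable with parameter $\Lambda\xi^\nu$, conditioned to be positive.
\item[(c)] If $\beta_*<\beta<1-\rho$, then $B/n\to1$ and $K_x/\Lambda\to\xi^\nu$.
\item[(d)] If $\beta<\beta_*$, then $B$ converges to the size-biased batch law and $K_x\to1$.
\end{itemize}
For $\beta=\beta_*$, the behaviors in (c) and (d) occur with limiting probabilities proportional to the limits of the two terms in parentheses in \eqref{weibatch}.
\end{theorem}

\subsection{Asymptotic behavior of a long busy period}

Let $Q_t$ be the number of jobs at time $t$, with $Q_0$ including the tagged batch. Each departure removes a uniformly chosen job. Writing $[y]_k=y(y-1)\cdots(y-k+1)$, we thus have
\begin{equation}\label{fact}
\E\big([K_x]_k\mid B,(Q_t)\big)=[B]_k\,\Xi_k,\qquad\Xi_k=\prod_t\Big(1-\frac k{Q_{t-}}\Big)^+,
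\end{equation}
where the product is over the departure times in $(0,x]$. Given $Q_0$, the size $B$ is independent of the later path. We study the two separately. Let $p_j=\P(B=j)$, so that $p_j\sim g'(j)e^{-g(j)}$.

\begin{lemma}\label{leminit}
As $j\to\infty$, $\P(Q_0=j)\sim\lambda\nu e^{-g(j)}$. Given $Q_0=j$, the law of $B$ restricted to $\{B\leq j/2\}$ converges to $(p_b)$, together with all its moments. The event $\{B>j/2\}$ has conditional probability equivalent to $g'(j)/(\lambda\nu)$ and, given this event, $j-B$ is tight.
\end{lemma}

\begin{proof}
The stationary queue length law $(u_j)$ has generating function $\varphi(\sum_{j\geq1}e_jz^j)$, where $\varphi(z)=(1-\rho)/(1-\rho z)$ and $e_j=e^{-g(j-1)}/m$. By concavity, $g(j)-g(j-b)\leq\beta g(b)$ for $0\leq b\leq j/2$. We have $e_{j+1}\sim e_j$, and dominated convergence gives $(e*e)_j\sim2e_j$. Under these two conditions, and for $\varphi$ analytic around the closed unit disk, the theorem of Chover, Ney and Wainger \cite{CNW} states that $u_j\sim\varphi'(1)e_j$. Thus $u_j\sim\lambda\nu e^{-g(j)}$.

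Now $\P(B=b,Q_0=j)=p_bu_{j-b}$. For $b\leq j/2$, the ratios $p_bu_{j-b}/u_j$ and $u_bp_{j-b}/p_j$ are at most $Ce^{-(1-\beta)g(b)}$, and they converge to $p_b$ and $u_b$, respectively. Since $p_j/u_j\sim g'(j)/(\lambda\nu)\to0$, all the claims follow.
\end{proof}

The next lemma, proved in Appendix~\ref{appC}, is a form of the single big jump principle. The queue is already long at time $0$ on the event $E_0$, and becomes long shortly afterwards on $E_1$.

\begin{lemma}\label{lempath}
We have $\log\Pi\sim-g(n)$, and $\Pi\sim e^{-g(n)}$ if $\beta<1/2$. There are disjoint events $E_0,E_1\subset\{T>x\}$, determined by $(Q_t)_{0\leq t\leq x}$, such that for each integer $k\geq1$:
\begin{itemize}
\item[(i)] $\E(Q_0;\{T>x\}\setminus(E_0\cup E_1))=O(x^{-s}\Pi)$ for every $s>0$.
\item[(ii)] Uniformly in $j\geq1$,
\[
\P(E_0,Q_x=j)=O(\Pi e^{-hj/3}),\qquad\E(Q_0;E_1,Q_x=j)=o(\Pi e^{-hj/3}).
\]
On $E_0$, $n/2\leq Q_0\leq3n/2$. On $E_0\cup E_1$, $\Xi_k\leq C_k((1+hQ_x)/(nh))^{k\nu}$.
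\item[(iii)] Uniformly for $hj$ in a compact subset of $(0,\infty)$,
\[
\P(E_0,Q_x=j)\sim\lambda\nu\,\Pi e^{-hj},
\]
and on this event $Q_0\sim n$ and $\Xi_k\sim(j/n)^{k\nu}$.
\end{itemize}
\end{lemma}

\subsection{Proof of Theorem~\ref{thmwei}}

Since $K_x\leq B\leq Q_0$, Equation~\eqref{fact} and Lemma~\ref{lempath}(i)--(ii) show that
\[
\E(K_x;E_0^c)=o\big(\Pi h^{-1}(nh)^{-\nu}\big)=o\big(\Pi\Lambda/(nh)\big).
\]
We may therefore work on $E_0$. Given $E_0$, the variable $hQ_x$ converges to $\xi$, and the bounds in (ii) justify dominated convergence in the sums over $j$ below. We split $E_0$ in two.

On $E'=E_0\cap\{B\leq Q_0/2\}$, Equation~\eqref{fact} and Lemmas~\ref{leminit} and~\ref{lempath} give
\[
\E(K_x;E')\sim m\lambda\nu\,\Pi\sum_{j\geq1}e^{-hj}\Big(\frac jn\Big)^\nu\sim\rho\nu\,\Gamma(1+\nu)\frac\Lambda{nh}\,\Pi.
\]
The event $\{B=b\}$ contributes the limiting fraction $bp_b/m$ of this quantity. Also $\E([K_x]_2;E')=O((nh)^{-\nu})\,\E(K_x;E')$, and $nh\to\infty$. So $\P(K_x\geq1,E')$ and $\P(K_x=1,E')$ are both equivalent to $\E(K_x;E')$. This yields the second term of \eqref{weibatch}, with the behavior described in (d).

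The event $E''=E_0\cap\{B>Q_0/2\}$ has probability equivalent to $\Pi$. Given $E''$, we have $B/n\to1$ and $hQ_x\to\xi$. The conditional factorial moments \eqref{fact} are equivalent in probability to $(\Lambda(hQ_x)^\nu)^k$, and are at most $C_k\Lambda^k(1+hQ_x)^{k\nu}$. Hence $\E(K_x;E'')\sim\Gamma(1+\nu)\Lambda\Pi$. This dominates $\E(K_x;E')$ and proves \eqref{weijob}.

Given $E''$, there are three cases. If $\Lambda\to0$, the first two factorial moments show that $\{K_x\geq1\}$ and $\{K_x=1\}$ both have probability equivalent to $\Gamma(1+\nu)\Lambda$. If $\Lambda$ is constant, the method of moments, applied conditionally on $B$ and the path, gives the mixed Poisson limit. If $\Lambda\to\infty$, the conditional Chebyshev inequality gives $K_x/\Lambda\to\xi^\nu$. In each case,
\[
\P(K_x\geq1,E'')\sim\E\big(1-e^{-\Lambda\xi^\nu}\big)\,\Pi,
\]
which completes the proof of \eqref{weibatch}.

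Finally, the two terms in parentheses in \eqref{weibatch} have orders $\min(1,x^{1-\beta\nu})$ and $x^{1-\beta(\nu+1)}$. The first dominates for $\beta>1/(\nu+1)=\beta_*$, the second dominates for $\beta<\beta_*$, and both have positive limits at $\beta_*$. The remaining statements follow. \qed

\section{Conclusion}\label{conclusion}

We have located the limits of the rule that a batch and a job have sojourn time tails of the same order. For geometric batches with large mean $m$, the estimate $\P(\Omega>x)\approx m\P(\omega>x)$ requires a deadline beyond $(\log m)^3/(2\pi^2\sqrt\rho)$ times the mean work of a batch. For shorter deadlines, late jobs come in groups, and job statistics overestimate the proportion of late batches. For Weibull batches with $\beta<1-\rho$, the overestimate grows as a power of the deadline. Both theorems assume exponential jobs and a fixed load; we have not studied uniformity as $\rho\to1$.

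\appendix

\section{Proof of Lemma~\ref{lemspec}}\label{appA}

As $n\to\infty$, the transfer matrices of \eqref{rec} converge, uniformly for bounded $k$, to $\left(\begin{smallmatrix}2\xi&-1\\1&0\end{smallmatrix}\right)$. For $\xi\in[-1,1]$, the $p$th power of this matrix has norm $O(p)$. Fix $p$ so that this norm is less than $a^{-p/2}$. By continuity, the same bound holds for products of $p$ consecutive transfer matrices, for large $n$ and $\xi$ near $[-1,1]$. Hence $P_n(\xi)=O(a^{-n/2})$. As $c_n$ grows at most polynomially, both series converge uniformly.

At $\xi=1$, comparison of \eqref{rec} with the recurrence of the Laguerre polynomials gives
\[
P_n(1)={}_1F_1(-n;k;-k),\qquad c_nP_n(1)=L_n^{(k+1)}(-k).
\]
The two series are therefore $(1-a)^{-1}{}_1F_1(1;k;\frac{ka}{1-a})$ and $(1-a)^{-k-2}e^{ka/(1-a)}$. This gives the value of $F_k(1)$.

Let now $k\geq0$ be real, and let $d_s(w)=w^{s-1}e^{-w}/\Gamma(s)$. The stationary workload $V$ is a sum of $n$ unit exponentials with probability $(1-\rho)\rho^n$. After weighting by $S^k$, the variable $W_0$ thus has density $\Gamma(k+1)(1-\rho)\sum_n\rho^nd_{n+k+1}$.

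An arrival turns $d_{n+k+1}$ into $d_{n+k+2}$. During a period of length $t$ without arrivals that ends at level $w>0$, the weight $\exp(-k\int ds/W_s)$ equals $(w/(w+t))^k$. The binomial formula gives
\[
d_{n+k+1}(w+t)\Big(\frac w{w+t}\Big)^k=\sum_{j=0}^ne^{-t}\frac{t^j}{j!}\Big(\prod_{i=n-j+1}^n\frac i{i+k}\Big)d_{n-j+k+1}(w).
\]
So the index $n$ evolves as the killed birth and death chain with bounded generator
\[
\mathcal Lf(n)=\rho f(n+1)+\frac n{n+k}f(n-1)-(1+\rho)f(n),
\]
where the middle term is absent for $n=0$. It follows that
\begin{equation}\label{chain}
M_k=\Gamma(k+1)(1-\rho)\sum_{i,j\geq0}\rho^i\,e^{x\mathcal L}(i,j).
\end{equation}

The polynomials $y_n=c_nP_n$ satisfy $(n+1)y_{n+1}=(n+k+1)(2\xi y_n-y_{n-1})$. They are the Pollaczek polynomials $P_n^{1+k/2}(\xi;k/2,0)$, whose orthogonality relation \cite[Section~5.4]{Ismail} reads
\[
c_j\int_0^\pi P_i(\cos\phi)P_j(\cos\phi)\,w_k(\phi)\sin\phi\,d\phi=\Gamma(k+1)\,\delta_{ij}.
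\]
By \eqref{rec}, the sequence $a^{-n}P_n(\cos\phi)$ is an eigenvector of $\mathcal L$ with eigenvalue $-\gamma-2a(1-\cos\phi)$. Applying powers of $\mathcal L$ to the orthogonality relation and summing the exponential series, we obtain
\[
e^{x\mathcal L}(i,j)=\frac{a^{j-i}c_j}{\Gamma(k+1)}\int_0^\pi e^{-\gamma x-2ax(1-\cos\phi)}P_i(\cos\phi)P_j(\cos\phi)\,w_k(\phi)\sin\phi\,d\phi.
\]
Together with \eqref{chain}, this proves \eqref{spec} for real $k\geq0$.

It remains to continue \eqref{spec} analytically. Since $R_x\leq S$, the function $M_k$ is analytic for $\Re(k)>0$. The arguments of the Gamma functions in $w_k$ are $1+k/(1-e^{\pm2i\phi})$, so poles occur only when
\begin{equation}\label{poles}
k=j(e^{\pm2i\phi}-1),\qquad j=1,2,\dots
\end{equation}
This is impossible for real $\phi$ and $\Re(k)>0$. By Stirling's formula, the product of the two Gamma functions is $2\pi\tau^{k+1}e^{-\pi\tau}(1+O(1/|\tau|))$ when $k$ is bounded and $\tau\to\infty$ in a closed subsector of $\Re(\tau)>0$. Hence
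\begin{equation}\label{stirling}
w_k(\phi)=2(k\cos\phi)^{k+1}e^{k(\phi-\pi)\cot\phi}\big(1+O(|\phi/k|)\big)
\end{equation}
for bounded $k$, small $\phi$ with $|\arg\phi|\leq\pi/6$, and large $k/\phi$ in such a subsector. Since $w_k(\pi-\phi)=w_k(\phi)$, the function $w_k$ is bounded on $(0,\pi)$, locally uniformly in $\Re(k)>0$. The right-hand side of \eqref{spec} is therefore analytic, and the identity extends. \qed

\section{Proof of Lemma~\ref{lemsaddle}}\label{appB}

By conjugation, we may assume that $\psi=\arg k\in[0,\pi/2)$. Then $0\leq\arg N\leq\pi/3$, so $\Re(N)\geq|N|/2$. By the symmetry of $w_k$, the integral in \eqref{spec} is $I_++I_-$, where
\[
I_\pm=\int_0^{\pi/2}e^{-2ax(1\mp\cos\phi)}F_k(\pm\cos\phi)\,w_k(\phi)\sin\phi\,d\phi.
\]
Fix a small $\phi_0>0$. We replace $[0,\phi_0]$ by the ray from $0$ to $\phi_0e^{i\psi/3}$, followed by the circular arc back to $\phi_0$.

For $0<|\phi|\leq\phi_0$ and $0\leq\arg\phi\leq\pi/6$, the number $e^{2i\phi}-1$ has negative real part and $e^{-2i\phi}-1$ has negative imaginary part. For $\phi\in[\phi_0,\pi/2]$, both have negative real part. So \eqref{poles} has no solution for these $\phi$ and for $k$ in the \emph{closed} first quadrant. For each fixed $k$, Equation~\eqref{stirling} shows that the integrand vanishes as $\phi\to0$ with $0\leq\arg\phi\leq\psi/3$. The deformation is thus legitimate. By compactness, $w_k$ is bounded on the arc and on $[\phi_0,\pi/2]$, uniformly in $k$.

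On the ray, $|\arg(k/\phi)|\leq\pi/3$, and we claim that, uniformly in $k$,
\begin{equation}\label{raybound}
|w_k(\phi)|\leq C(|k|+|\phi|).
\end{equation}
For large $|k/\phi|$, this follows from \eqref{stirling}. For bounded $|k/\phi|$, the numbers $k/(1-e^{\pm2i\phi})$ are bounded and their arguments are at most $5\pi/6+O(\phi_0)$ in modulus. The Gamma factors are then bounded, and $w_k(\phi)=O(|\phi|)$.

Consequently, $I_-$ and the part of $I_+$ off the ray are $O(e^{-cx})$ for some $c>0$. This is negligible in \eqref{saddle}, since $|N|=O(x^{1/3})$ and $|k|\geq\ell^{-3/2}$.

Parametrize the ray by $\phi=\phi_*y$, with $\phi_*=\pi k/N$ and $y>0$. Then
\[
\frac{\pi k}\phi=\frac Ny,\qquad2ax(1-\cos\phi)=\frac{Ny^2}2\big(1+O(|\phi|^2)\big).
\]
For small $\phi_0$, the real part of the last expression is at least $\Re(N)y^2/4$. By \eqref{raybound}, the range $y\geq3$ contributes $O(|k\phi_*^2|e^{-9\Re(N)/4})$, which is negligible.

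For $y\leq3$, we have $\phi\to0$, $k/\phi\to\infty$ and $N\phi^2\to0$ uniformly. By \eqref{stirling}, this range contributes
\[
2k^{k+1}e^k\phi_*^2\int_0^3\big(F_k(1)+o(1)\big)\,y\,e^{-N(1/y+y^2/2)}\,dy.
\]
The function $1/y+y^2/2$ has its minimum $3/2$ at $y=1$, with second derivative $3$. Laplace's method, which is uniform for $|\arg N|\leq\pi/3$, shows that the integral is
\[
\big(F_k(1)+o(1)\big)\sqrt{\frac{2\pi}{3N}}\,e^{-3N/2}.
\]
The $o(1)$ term in the integrand is controlled by the same estimate with $\Re(N)\geq|N|/2$ in place of $N$. Since $2(1-\rho)(ek)^kF_k(1)=\kappa A(k)$, Equation~\eqref{saddle} follows. \qed

\section{Proof of Lemma~\ref{lempath}}\label{appC}

Set
\[
r=\frac{1-\beta}2,\qquad\theta=\frac{2g(n)}n,\qquad\delta=16^{-1/(1-\beta)},\qquad b_u=x^{-r/3}(u+x^r).
\]
Both $\theta$ and $h$ have order $x^{-2r}$, and $4\theta y\leq g(y)/2$ for $0\leq y\leq\delta n$. Call a batch \emph{large} if its size exceeds $\delta n$. Let $D_t$ be the unit rate Poisson process of potential departures. Let $X_t$ be the total size of the batches in $(0,t]$ that are not large, minus $D_t$, and let $Z_t=X_t-\E(X_t)$. For $t\leq x$, we have $\E(X_t)\leq-t/\nu$, and the difference is uniformly $o(1)$. The variable $Q_0$, the large batches and the pair $(X,D)$ are independent.

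\subsection*{Step 1: Fluctuations}
By the choice of $\delta$, $\log\E(e^{sZ_t})\leq Cs^2t$ for $|s|\leq4\theta$. For $u\leq x$, let
\[
\Delta_u=\sup_{0\leq v\leq u}\big(|Z_x-Z_{x-v}|+|D_x-D_{x-v}-v|\big).
\]
Let $U$ denote either $\Delta_u$ or $|Z_u|+Q_0\mathbf 1_{\{Q_0\leq\delta n\}}$. The inequalities of Doob, Cauchy--Schwarz and Rosenthal, together with Lemma~\ref{leminit}, give
\[
\E(e^{2\theta U})\leq Ce^{C\theta^2u},\qquad\E(U^p)\leq C_p(1+u)^{p/2}\quad(p\geq2).
\]
It follows that, for every $s>0$ and uniformly in $u\leq x$,
\begin{equation}\label{conc}
\E(e^{\theta U};U>b_u)=O(x^{-s}).
\end{equation}
For $u\leq\theta^{-2}$, this comes from Cauchy--Schwarz, the moment bounds and $b_u\geq(u+x^r)^{2/3}$. For $u>\theta^{-2}$, the left-hand side is at most $Ce^{-\theta b_u+C\theta^2u}\leq C\exp(-x^{-r/3}/(2\theta))$.

Let $f(z)=e^{-g(n-z)}$ for $z\leq n/2$, and extend $\log f$ by its tangent for $z>n/2$. Then $f$ is convex and $0\leq(\log f)'\leq\theta$. Put $\Pi_0=\E(f(Z_x))$. By Jensen's inequality and the bound on $(\log f)'$,
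\[
e^{-g(n)}\leq\Pi_0\leq e^{-g(n)}\,\E(e^{\theta|Z_x|}).
\]
Since $\theta^2x$ has order $x^{2\beta-1}$, we get $\log\Pi_0\sim-g(n)$, and $\Pi_0\sim e^{-g(n)}$ if $\beta<1/2$. We call a quantity \emph{negligible} if it is $O(x^{-s}\Pi_0)$ for every $s>0$.

Let $\zeta$ be the increment of $Z$ over a subinterval of $[0,x]$. Let $\Psi\geq0$ depend only on $Q_0$ and on the increments of $(X,D)$ in this subinterval. By independence and Jensen's inequality,
\begin{equation}\label{key}
\E\big(f(Z_x)\Psi\big)\leq\E\big(f(Z_x-\zeta)\big)\,\E(e^{\theta|\zeta|}\Psi)\leq\Pi_0\,\E(e^{\theta|\zeta|}\Psi).
\end{equation}
Let $G=\{\Delta_u\leq2b_u\text{ for all }u\leq x\}$. If $G$ fails, then $\Delta_u>b_u$ for $u=x$ or for some integer $u\leq x$. By \eqref{conc} and \eqref{key}, $\E(f(Z_x);G^c)$ is negligible.

\subsection*{Step 2: A single large jump}
Let $y_1\geq y_2\geq\cdots$ be $Q_0$ and the sizes of the large batches in $(0,x]$, all divided by $n$. Put $z=|Z_x|/n$ and $H=\sum_iy_i^\beta+2z$. For each $s\in(0,1)$,
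\[
\log\E(e^{sg(n)H})=O(1+\theta^2x)=o(g(n)).
\]
So $\P(H>1+\varepsilon)$ is negligible for each $\varepsilon>0$.

On $\{T>x\}$ we have $\sum_iy_i+z\geq1$, and hence $H\geq\min(y_1^{\beta-1},2)$. For small $\varepsilon$, the bound $H\leq1+\varepsilon$ then forces $y_1$ to be close to $1$, and all other terms of $H$ to be small. Up to a negligible probability, $\{T>x\}$ is thus the union of two events, on both of which $T>x$ and $|Z_x|\leq\delta n$:
\begin{itemize}
\item $\widetilde E_0$, on which $Q_0\in[n/2,3n/2]$ and no large batch arrives in $(0,x]$;
\item $\widetilde E_1$, on which $Q_0\leq\delta n$ and exactly one large batch arrives in $(0,x]$, with size in $[n/2,3n/2]$.
\end{itemize}
On both events, $1\leq Q_x\leq n$.

\subsection*{Step 3: The final queue length}
Since $g'(3n)\geq h/3$, we have $e^{-g(n-z+j)}\leq f(z)e^{-hj/3}$ for $|z|\leq2\delta n$ and $0\leq j\leq n$. On $\widetilde E_0$, the equality $Q_x=j$ means that $Q_0=j-X_x=n-Z_x+j+o(1)$. By Lemma~\ref{leminit},
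\begin{equation}\label{E0}
\P(\widetilde E_0,Q_x=j\mid X,D)\leq Cf(Z_x)e^{-hj/3}.
\end{equation}
Set $E_0=\widetilde E_0\cap G$. By \eqref{E0}, the probability of $\widetilde E_0\setminus E_0$ is negligible.

On $G$, for $j\geq x^r$ and all $t\leq x$,
\begin{equation}\label{line}
j-(X_x-X_t)=\Big(j+\frac{x-t}\nu\Big)\big(1+O(x^{-r/3})\big)>0.
\end{equation}
Let $hj$ stay in a compact subset of $(0,\infty)$. If $G$ holds, $Q_0=j-X_x$ and no large batch arrives, then \eqref{line} shows that $T>x$ and $Q_0\sim n$, so that $E_0$ holds. The probability that no large batch arrives tends to $1$. As $Z_x=o(n)$ on $G$, Lemma~\ref{leminit} gives
\begin{equation}\label{E0sharp}
\P(E_0,Q_x=j)\sim\lambda\nu e^{-hj}\,\E(f(Z_x);G)\sim\lambda\nu\,\Pi_0e^{-hj}.
\end{equation}

On $\widetilde E_1\cap\{Q_x=j\}$, the large batch has size $j-X_x-Q_0$, and its arrival time $t$ satisfies $Q_0+X_t>0$. Given $Q_0$, $X$ and $D$, the probability of this event with an arrival in $dt$ is therefore at most
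\[
Ch\,e^{-hj/3}f(Z_x)\,e^{\theta Q_0}\,\mathbf 1_{\{Q_0\leq\delta n,\ Q_0+Z_t>t/\nu\}}\,dt.
\]
The part where $G$ fails is negligible. So is the part where $t>x^r$, by \eqref{key} on $[0,t]$ and \eqref{conc}, since then $t/\nu>b_t$. Let $E_1$ be the rest of $\widetilde E_1$. As $\E(Q_0e^{\theta Q_0};Q_0\leq\delta n)$ is bounded,
\begin{equation}\label{E1}
\E(Q_0;E_1,Q_x=j)\leq Chx^r\,\Pi_0e^{-hj/3},\qquad\text{where }hx^r\to0.
\end{equation}

Summing \eqref{E0}, \eqref{E0sharp} and \eqref{E1} over $j$ gives $\P(T>x)\sim\lambda\nu\Pi_0/h$, that is, $\Pi\sim\Pi_0$. Since $\E(Q_0;Q_0>2n)$ is negligible, the discarded events remain negligible after weighting by $Q_0$. This proves all the claims except those on $\Xi_k$.

\subsection*{Step 4: Survival probabilities}
On $E_0\cap\{Q_x=j\}$ with $j\geq x^r$, the queue length $Q_t$ is given by \eqref{line}, and every point of $D$ in $(0,x]$ is a departure. On $G$ we have $|D_x-D_{x-v}-v|\leq2b_v$. An integration by parts then gives, for the sum over departure times,
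\[
\sum_t\frac1{Q_{t-}}=\int_0^x\frac{dv}{j+v/\nu}+O(x^{-r/3}\log x)=\nu\log\frac{j+n}j+o(1).
\]
Since $\log(1-k/Q_{t-})=-(k/Q_{t-})(1+O(x^{-r}))$, we obtain $\Xi_k\sim(j/(j+n))^{k\nu}$. This proves (iii).

For arbitrary $j\leq n$, on $E_0$ or on $E_1$, keep only the departures after time $x^r$, and raise the path by $x^r$. Both operations increase the product $\Xi_k$. No large batch arrives in $(x^r,x]$, so the same computation gives $\Xi_k\leq C_k((j+x^r)/n)^{k\nu}$. As $hx^r\leq1$ for large $x$, this is the bound in (ii). \qed

\end{document}
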